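# How many linear programs does separable concave minimization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(Px)$ over a rational polytope, where $f(y)=\varphi(y_1)+\dots+\varphi(y_q)$ and $\varphi$ is continuous and concave on a compact interval. The rank $q$ is arbitrary. The ordering cone is $\{0\}$ or, for nondecreasing $\varphi$, may be the nonnegative orthant. Let $N$ be the number of vertices of the upper image.

We define an exponent $\rho\in[1,\infty]$ by a variational problem in one variable. If $\rho$ is finite, a deterministic algorithm finds an optimal solution with $N^\rho$ linear programs, up to a factor polynomial in the input size. If $\varphi$ is not affine, no smaller exponent is possible, even with randomization and constant accuracy, for algorithms that see the polytope only through convex subproblems in the outcome space.

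For the cone $\{0\}$, we show that $\rho=1$ exactly when $-\varphi''$ is a Laplace transform. We also determine all semialgebraic $\varphi$ with finite exponent and show that every exponent occurs. The sharp bounds count linear programs, not the work of selecting them.

**Keywords:** global optimization, concave minimization, vector linear programming, output-sensitive complexity

**MSC 2020 Classification:** 90C26, 90C29, 90C60, 52B55

## 1 Introduction

This article concerns the problem
$$\min f(Px)\quad\text{s.t.}\quad Ax\ge b,\qquad f(y)=\sum_{i=1}^q\varphi_i(y_i),\tag{SCP}$$
where $P$ has $q$ rows, the feasible set $S$ is a rational polytope, and the $\varphi_i$ are continuous and concave. The following problems have this form.

**Example 1** (Concave quadratic programming). After diagonalization, each $\varphi_i$ is linear or a negative multiple of $y^2$. By polarity, this includes finding the boundary point of a polytope nearest to a given interior point.

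**Example 2** (Products and economies of scale). Minimizing a product of positive affine functions corresponds to $\varphi_i(y)=\ln(y+d_i)$. Concave costs are often modeled by $y^p$ with $0<p<1$, or by piecewise linear functions.

**Example 3** (Norm maximization). Maximizing $\|Px\|_p$ corresponds to $\varphi_i(y)=-|y|^p$.

Ciripoi, Löhne and Weißing [5] solve (SCP), and more general quasi-concave problems, by outer approximation of the *upper image* $\mathcal P=P[S]+C$. Here $C$ is a cone with respect to which $f$ is monotone. An optimum is attained at one of the $N$ vertices of $\mathcal P$, and their algorithms use $f$ to avoid computing all of $\mathcal P$. They are intended for small $q$. We ask how many linear programs such an approach needs when $q$ is unrestricted, and how the answer depends on $f$ and $C$.

Our results are as follows. Let all $\varphi_i$ equal a function $\varphi$ on a compact interval. Put $U=\mathbb R$ if $C=\{0\}$, and $U=\mathbb R_+$ if $C=\mathbb R^q_+$. Let $\rho$ be the supremum of $1$ and of all $K>0$ for which two probability measures $\alpha,\beta$ on the interval satisfy
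$$\big(\mathbb E_\beta e^{-Kuy}\big)^{1/K}\le \mathbb E_\alpha e^{-uy}\quad\text{for all }u\in U,\qquad \mathbb E_\beta\varphi<\mathbb E_\alpha\varphi .\tag{1}$$

- If $\rho<\infty$, then (SCP) can be solved exactly with $N^\rho$ linear programs, up to a factor polynomial in the input size (Theorem 8 and Corollary 14).
- If $\varphi$ is not affine and $K<\rho$, then $N^K$ subproblems are necessary in the oracle model of Section 5, already for $q=O(\log N)$ (Theorem 9).
- For $C=\{0\}$, one has $\rho=1$ if and only if $-\varphi''$ is the Laplace transform of a nonnegative measure on $\mathbb R$ (Theorem 11).
- For $C=\{0\}$, a non-affine semialgebraic $\varphi$ has finite exponent if and only if it is strongly concave and $\varphi'$ is locally Lipschitz in the interior of the interval (Theorem 13).

For instance, maximizing the $\ell_p$ norm over a polytope in $[0,1]^q$ has exponent $1$ for $1\le p\le2$ and exponent $\infty$ for $2<p<\infty$.

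The rule by which our algorithm selects its linear programs is not claimed to run in polynomial time. We bound the total work only when the curvature of $f$ lies between two positive constants, and then with a larger exponent (Proposition 15).

Concave minimization is NP-hard already in rank two [10, 13]. For fixed rank, and under further assumptions, there are approximation schemes [11], smoothed bounds [8], and exact algorithms for structured feasible sets [7, 12]. The approach of [5] builds on Benson's algorithm [1] and on the work of Shao and Ehrgott [16]. The closest output-sensitive result is due to Bökler and Mutzel [4], whose bound for computing the upper image grows like $N^{\lfloor q/2\rfloor}$. In unrestricted dimension, Bhattacharyya, Kannan and Kumar [2] approximate a polytope to within $\varepsilon$ times its diameter with polynomially many random linear programs. The degree of that polynomial grows with $1/\varepsilon$. Our exponent depends on neither $q$ nor the accuracy.

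We use several known ideas. The algorithm follows the halving principle of learning theory [9]. The lower bound rests on the large deviation description of random polytopes by Dyer, Füredi and McDiarmid [6]. For $K=1$ and $U=\mathbb R_+$, the first condition in (1) is the Laplace transform order, whose connection with completely monotone derivatives is classical [15].

Sections 2 and 3 fix the notation and the assumptions. Section 4 presents the algorithm and Section 5 the lower bound. The exponent is evaluated in Section 6, and Section 7 contains examples.

## 2 Preliminaries

For $w$ in the dual cone $C^+$, the *weighted sum scalarization* is the linear program
$$\min w^\top Px\quad\text{s.t.}\quad Ax\ge b.\tag{$\mathrm P_1(w)$}$$
We say that $w$ *separates* a point $t$ from a finite set $V$ if $w^\top t<\min_{v\in V}w^\top v$.

Let $\varphi$ be continuous and concave on a compact interval. The *chord* over a subinterval $I$ is the affine function $c$ that agrees with $\varphi$ at the endpoints of $I$. We put
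$$\omega(I)=\max_I(\varphi-c),\qquad J(y,y')=\varphi\Big(\frac{y+y'}2\Big)-\frac{\varphi(y)+\varphi(y')}2,$$
with $\omega(I)=0$ if $I$ is a point. By concavity, $\omega$ is monotone under inclusion, and
$$\varphi-c\ge0\text{ on }I,\qquad \varphi-c\le\omega(I)\text{ everywhere},\qquad J(y,y')\ge\tfrac12\omega([y,y']).\tag{2}$$

For a probability measure $\alpha$ on the interval, let $\Lambda_\alpha(u)=\ln\mathbb E_\alpha e^{-uy}$. For a positive random variable $X$ and $r>0$, let $\|X\|_r=(\mathbb EX^r)^{1/r}$. Hölder's inequality and the inequality of arithmetic and geometric means give, for $0\le\theta\le1$,
$$\|X\|_r\le(1-\theta)\|X\|_K+\theta\|X\|_{1/2}\qquad\text{if}\quad \frac1r=\frac{1-\theta}K+2\theta.\tag{3}$$

Let $\beta$ be finitely supported and $0<\sigma\le1/4$. The *$\sigma$-core* of $\beta$ is the interval $[l,r]$, where $l$ is minimal with $\beta(y\le l)\ge\sigma$ and $r$ is maximal with $\beta(y\ge r)\ge\sigma$. Its complement has mass less than $2\sigma$.

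A *Laplace transform on $U$* is a function $y\mapsto\int_Ue^{-uy}\,\nu(du)$, where $\nu$ is a nonnegative measure and the integral is finite in the interior of the interval under consideration.

## 3 Problem formulation

We make the following assumptions.

**(B)** $S$ is a nonempty rational polytope, $P$ is rational, and $P[S]\subseteq D=D_1\times\dots\times D_q$. Each $D_i$ is a compact interval with distinct rational endpoints, on which $\varphi_i$ is continuous and concave.

**(M)** $C$ is the closed convex cone with $C^+=U_1\times\dots\times U_q$, where $U_i\in\{\mathbb R,\mathbb R_+\}$. If $U_i=\mathbb R_+$, then $\varphi_i$ is nondecreasing.

**(E)** A number $L\ge q$ is given such that every vertex of $\mathcal P$ has encoding length less than $L$.

One can choose $L$ polynomial in the size of $(A,b,P)$. Let $Z$ be the set of rational points of $D$ of encoding length less than $L$. Then $|Z|\le2^L$, and distinct coordinates of points of $Z$ differ by at least $4^{-L}$. By concavity and (M), $f$ attains its minimum over $P[S]$ at a vertex of $\mathcal P$.

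A pair $(\alpha,\beta)$ satisfying (1) is called a *$K$-witness* for $(\varphi,U)$. The first condition in (1) can be written as
$$\Lambda_\beta(Ku)\le K\Lambda_\alpha(u)\qquad\text{for all }u\in U.\tag{4}$$
A $K$-witness is also a $K'$-witness for $0<K'<K$. The *exponent* of $\varphi$ is
$$\rho(\varphi,U)=\sup\big(\{1\}\cup\{K\mid\text{a $K$-witness exists}\}\big).$$
It does not change under positive scaling of $\varphi$ or an increasing affine change of variable, and it is $1$ for affine $\varphi$. For nondecreasing $\varphi$ we have $\rho(\varphi,\mathbb R)\le\rho(\varphi,\mathbb R_+)$.

Letting $u\to0$ in (4) gives $\mathbb E_\alpha y\le\mathbb E_\beta y$. For $U=\mathbb R$ it gives
$$\mathbb E_\alpha y=\mathbb E_\beta y,\qquad K\operatorname{Var}\beta\le\operatorname{Var}\alpha.\tag{5}$$

**Proposition 4.** *Let $\rho=\rho(\varphi,U)$.*

*(a) If a $K$-witness exists, then for some $K'>K$ there is a $K'$-witness supported on finitely many rational points. In particular, there is no $K$-witness with $K\ge\rho$.*

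*(b) If $\varphi$ is not affine, a $K$-witness exists for every $K\in(0,\rho)$.*

*Proof.* (a) Let $y$ have law $\beta$ and mean $m$. Jensen's inequality gives $\mathbb E_\alpha\varphi\le\varphi(m)$, so $\beta$ is not a point mass. For $\theta<1$, let $\beta_\theta$ be the law of $\theta y+(1-\theta)m$. Since $-Kum\le\Lambda_\beta(Ku)$, we have
$$\Lambda_{\beta_\theta}(Ku/\theta)\le\Lambda_\beta(Ku)/\theta\le(K/\theta)\Lambda_\alpha(u).$$
For $\theta$ close to $1$, this gives a $(K/\theta)$-witness, which we call $(\alpha,\beta)$ again.

Now round randomly to the neighboring points of a rational grid of mesh $s$, preserving conditional means. Rounding $\alpha$ can only increase $\Lambda_\alpha$. In place of $\beta$ we round $\theta y+(1-\theta)m$, with a new $\theta$ close to $1$. Let $y'$ be an independent copy of $y$. Since $y'$ is not constant, for small $s$ the rounding error $\xi$ satisfies
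$$\mathbb E(e^{-u\xi}\mid y)\le\cosh(su)\le\mathbb Ee^{-u(1-\theta)(y'-m)}\qquad\text{for all }u.$$
Thus the function $\Lambda$ of the rounded law is at most that of $\theta y+(1-\theta)y'$, which is at most $\Lambda_\beta$ by convexity. The expectations of $\varphi$ change arbitrarily little.

(b) Only $K=1/(1+\theta)$ with $0<\theta\le1$ needs an argument. Let $\beta$ be uniform on the two endpoints, and let $\bar\beta$ be the law of $(y+y')/2$. Put $\alpha=(1-\theta)\beta+\theta\bar\beta$. For $X=e^{-uy}$, the number $\mathbb E_{\bar\beta}X$ equals $\|X\|_{1/2}$ under $\beta$, so (3) gives (4). Finally, $\mathbb E_\alpha\varphi>\mathbb E_\beta\varphi$ because $\varphi$ is not affine. ∎

## 4 An outer approximation algorithm for SCP

Throughout this section, $\rho=\max_i\rho(\varphi_i,U_i)$ is assumed to be finite. The main step is to find one weight vector that separates many better points from the known vertices. We construct it one coordinate at a time.

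### 4.1 Reweighting one coordinate

We omit the index $i$. For $\Delta\ge0$ and $u\in U$, put
$$X_u(y)=\exp(\Delta\varphi(y)-uy).$$

**Proposition 5.** *For finitely supported probability measures $\alpha,\beta$ and every $\Delta\ge0$,*
$$\sup_{u\in U}\frac{(\mathbb E_\beta X_u^\rho)^{1/\rho}}{\mathbb E_\alpha X_u}\ge1 .$$

*Proof.* Let $\Phi(\Delta,u)$ be the logarithm of the quotient, and let $\Theta(\Delta)=\sup_{u\in U}\Phi(\Delta,u)$. The function $\Phi$ is Lipschitz in $\Delta$, uniformly in $u$. We may therefore assume that $\Theta$ is finite and Lipschitz.

Fix $\Delta$ and a maximizing sequence $(u_k)$. Let $\alpha_k$ and $\beta_k$ be the probability measures proportional to $X_{u_k}\alpha$ and $X_{u_k}^\rho\beta$. Along a subsequence they converge to measures $\alpha^*$ and $\beta^*$. Define $\Phi^*$ like $\Phi$, for the pair $(\alpha^*,\beta^*)$. For $s\ge0$ and $u\in U$,
$$\Phi^*(s,u)=\lim_k\big(\Phi(\Delta+s,u_k+u)-\Phi(\Delta,u_k)\big)\le\Theta(\Delta+s)-\Theta(\Delta).$$

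The case $s=0$ says that $(\alpha^*,\beta^*)$ satisfies (4) with $K=\rho$. There is no $\rho$-witness, so $\mathbb E_{\beta^*}\varphi\ge\mathbb E_{\alpha^*}\varphi$. The case $u=0$ then gives $\Theta(\Delta+s)-\Theta(\Delta)\ge-O(s^2)$. Hence $\Theta$ is nondecreasing, and $\Theta(\Delta)\ge\Theta(0)\ge\Phi(0,0)=0$. ∎

We need two refinements: the reweighting must be bounded, and it must give a strict gain when $\beta$ is spread out. We obtain them with a slightly larger exponent.

**Proposition 6.** *Let $0<\delta\le1$, $K=\rho+\delta$, $0<4\eta\le\sigma\le1/4$ and $0\le j\le1$. Let $\alpha,\beta$ be finitely supported probability measures, with $\beta$ supported in an interval $I$ such that $K\Delta\,\omega(I)\le1$. Suppose that $\Delta J\ge j$ on $E\times E'$ for two sets $E,E'$ of $\beta$-measure at least $\sigma$. Then there is $u\in U$ such that $z=(X_u/\mathbb E_\alpha X_u)^K$ satisfies*
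$$\mathbb E_\beta\min\{z,6/\eta\}\ge(1-3\eta)(1+g),\qquad g=\frac{\delta j\sigma^2}{256K^2}.$$

For $j=0$, the hypothesis on $E,E'$ always holds.

*Proof.* Let $\beta'$ be $\beta$ conditioned on its $\eta$-core. Then $E$ and $E'$ have $\beta'$-measure at least $\sigma/2$. Let $y,y'$ be independent with law $\beta'$. Norms and unmarked expectations refer to these variables. Put
$$p=\frac{\delta}{2\rho(2K-1)}\in\Big[\frac{\delta}{4K^2},\frac12\Big],\qquad\text{so that}\qquad\frac1\rho=\frac{1-2p}K+4p.$$

Apply Proposition 5 to $\beta'$ and to the mixture $(1-p)\alpha+p\bar\beta$, where $\bar\beta$ is the law of $(y+y')/2$. Choose $u$ for which the quotient is at least $1/(1+\zeta)$, where $\zeta=\eta/(2K)$. Let $X$ be the multiple of $X_u$ with $\|X\|_K=1$, and put
$$m=\|X\|_{1/2},\qquad\Gamma=\mathbb E\Big[\sqrt{X(y)X(y')}\,\Delta J(y,y')\Big].$$
Since $X((y+y')/2)=\sqrt{X(y)X(y')}\,e^{\Delta J(y,y')}$, we have $\mathbb E_{\bar\beta}X\ge m+\Gamma$. Together with (3), this yields
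$$(1-p)\mathbb E_\alpha X+p(m+\Gamma)\le\|X\|_\rho+\zeta\le1-2p+2pm+\zeta.\tag{6}$$

We claim that $1-m+\Gamma\ge j\sigma^2/64$. This is clear if $1-m\ge\sigma/32$. Otherwise
$$\mathbb E(1-\sqrt X)^2\le2(1-m)\le\sigma/16,$$
so $\sqrt X<1/2$ has probability at most $\sigma/4$. Each of $E,E'$ then has a subset of measure at least $\sigma/4$ on which $\sqrt X\ge1/2$. Hence $\Gamma\ge j\sigma^2/64$, which proves the claim.

Now (6) gives $\mathbb E_\alpha X\le1-g+2\zeta$. Since $x^{-K}\ge1+K(1-x)$ for $x>0$,
$$\mathbb E_{\beta'}z=(\mathbb E_\alpha X)^{-K}\ge1+g-\eta.$$
If $z\le6/\eta$ on the core, the assertion follows, because the core has $\beta$-measure at least $1-2\eta$.

Otherwise $z(y_0)>6/\eta$ at some point $y_0$ of the core. On $I$, the function $\ln z$ is the sum of an affine function and a function with values in $[0,1]$. Thus $z\ge6/(e\eta)$ on one entire side of $y_0$ in $I$. This side, including $y_0$, has $\beta$-measure at least $\eta$. So the expectation is at least $6/e>1+g$. ∎

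### 4.2 Existence of a large cut

Write $\omega_i,J_i$ for the quantities belonging to $\varphi_i$. Let $R\ge\max_i\omega_i(D_i)$ and $0<\varepsilon\le R$, and put
$$\lambda=\lceil\log_2(2qR/\varepsilon)\rceil.$$

**Theorem 7.** *Let (B) and (M) hold, and let $\rho<\infty$. Let $V,T\subseteq D$ be finite and nonempty, and let $n\ge\max\{|V|,3\}$. Suppose that $f(t)\le f(v)-\varepsilon$ for all $t\in T$ and $v\in V$. Then some $w\in C^+$ separates at least $|T|/F$ points of $T$ from $V$, where*
$$F=O\big(\rho^6q^8\lambda^4\,n^\rho\ln^2n\big)$$
*with an absolute implied constant.*

*Proof.* Put
$$\delta=\frac1{\ln n},\quad K=\rho+\delta,\quad\sigma=\frac1{4q\lambda},\quad\gamma=\frac{\delta\sigma^2}{1024K^3q},\quad\eta=\frac\gamma{16q},\quad F=\frac{24e\,n^K}{\eta^2}.$$
Since $n^K=en^\rho$, this $F$ has the stated order. Assume that every $w\in C^+$ separates fewer than $|T|/F$ points.

We maintain the following objects:

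- a number $\Omega>0$, and $\Delta=1/(Kq\Omega)$;
- nondegenerate intervals $I_i\subseteq D_i$ with $\omega_i(I_i)\le\Omega$, and their chords $c_i$;
- a score $G(y)=-w^\top y+\Delta\sum_{i\in H}\varphi_i(y_i)$, with $w\in C^+$ and $H\subseteq\{1,\dots,q\}$;
- weights $a(t)\in[0,e]$ on $T$ that vanish outside the box $\prod_iI_i$ and satisfy

$$a(t)\le\mu(t):=\Big(\sum_{v\in V}e^{G(v)-G(t)}\Big)^{-K}.\tag{7}$$

Let $W=\sum_ta(t)$. Initially $\Omega=R$, $I_i=D_i$, $w=0$, $H=\emptyset$ and $a\equiv n^{-K}$. The initial total weight is $W_0=|T|n^{-K}$.

*Few points of the box have $\mu(t)>e$.* Consider
$$G'(y)=G(y)+\Delta\sum_{i\notin H}(\varphi_i-c_i)(y_i)=-\bar w^\top y+\Delta f(y)+\text{const}.$$
By (M), the slope of $c_i$ lies in $U_i$, so $\bar w\in C^+$. Let $t$ lie in the box and satisfy $\mu(t)>e$. Then $G(t)-G(v)>1/K$ for all $v\in V$. By (2),
$$G'(t)-G'(v)>1/K-q\Delta\Omega=0.$$
As $f(t)<f(v)$, the vector $\bar w$ separates $t$ from $V$. This vector does not depend on $t$, so there are fewer than $|T|/F$ such points.

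When $H=\emptyset$, let $\beta_i$ be the law of $t_i$ under the weights $a/W$. We perform one of two operations.

*Shrinking.* Suppose that, for every $i$, the $\sigma$-core of $\beta_i$ has $\omega_i$-value at most $\Omega/2$. Replace each $I_i$ by this core, enlarging it slightly if it is a point. Set the weights outside the new box to zero, and halve $\Omega$. This multiplies $W$ by at least $1-2q\sigma=1-1/(2\lambda)$.

*Sweeping.* Otherwise some $\sigma$-core $[l,r]$ has $\omega_i([l,r])>\Omega/2$. By (2), we have $\Delta J_i(y,y')\ge1/(4Kq)$ whenever $y\le l$ and $y'\ge r$. We process all coordinates once, beginning with this one.

To process coordinate $i$, let $\alpha$ be the law of $v_i$ under weights proportional to $e^{G(v)}$. Let $\beta$ be the law of $t_i$ under the current weights $a/W$. Take $u$ and $z$ from Proposition 6, with $j=1/(4Kq)$ in the first step and $j=0$ afterwards. Then:

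1. Add $\Delta\varphi_i(y_i)-uy_i$ to $G$, so that $i$ joins $H$. This multiplies $\mu(t)$ by $z(t_i)$.
2. Multiply $a(t)$ by $\min\{z(t_i),6/\eta\}$. This preserves (7).
3. Set all weights exceeding $e$ to zero.

The last step affects fewer than $|T|/F$ points, each of weight at most $6e/\eta$. It therefore removes at most $\eta W_0/4$. As long as $W\ge W_0/4$, processing a coordinate multiplies $W$ by at least $1-4\eta$. For the first coordinate the factor is at least $(1-4\eta)(1+\gamma)$.

Thus a sweep that starts with $W\ge W_0/2$ keeps $W\ge W_0/4$ throughout, and multiplies $W$ by at least
$$(1+\gamma)(1-4q\eta)\ge1+\gamma/2.$$
At the end of the sweep, $G(y)=-w^\top y+\Delta f(y)$. We delete the term $\Delta f$ and reset $H=\emptyset$. Since $f(t)<f(v)$, this only increases $\mu(t)$.

*Conclusion.* Repeat these operations until the box has been shrunk $\lambda$ times. Since $(1-1/(2\lambda))^\lambda\ge1/2$, we have $W\ge W_0/2$ after every operation. Since $W\le e|T|$, only finitely many sweeps occur.

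At the end, $q\Omega<\varepsilon$. For $t$ in the box and $v\in V$, the affine function $c(y)=\sum_ic_i(y_i)$ satisfies
$$c(t)\le f(t)\le f(v)-\varepsilon\le c(v)+q\Omega-\varepsilon<c(v).$$
Its gradient lies in $C^+$ and separates every point of positive weight. There are at least $W/e\ge W_0/(2e)\ge|T|/F$ such points, a contradiction. ∎

### 4.3 The algorithm

Call $w$ *generic* if it is rational, lies in the interior of $C^+$, and takes distinct values at distinct points of $Z$. For such $w$, the optimal outcome $Px$ of $(\mathrm P_1(w))$ is unique and is a vertex of $\mathcal P$. Generic vectors are dense in $C^+$, so the vector in Theorem 7 can be chosen generic.

Like the dual algorithm of [5], our method solves weighted sum scalarizations and keeps an outer approximation $\mathcal O$. It selects the weight whose cut would remove the most remaining candidates if no new vertex were found.

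> **Algorithm 1.** Outer approximation with largest cuts
>
> **Input:** $A,b,P,f,C,L,\varepsilon$.
>
> 1. Solve $(\mathrm P_1(w))$ for some generic $w$, with optimal outcome $v$. Set $V\leftarrow\{v\}$ and $\mathcal O\leftarrow\mathbb R^q$.
> 2. Set $T\leftarrow\{t\in Z\cap\mathcal O\mid f(t)\le\min_Vf-\varepsilon\}$. If $T=\emptyset$, return the solution $x$ belonging to a best point of $V$.
> 3. Choose a generic $w$ that separates as many points of $T$ from $V$ as possible.
> 4. Solve $(\mathrm P_1(w))$, with optimal outcome $v$.
> 5. Set $V\leftarrow V\cup\{v\}$ and $\mathcal O\leftarrow\mathcal O\cap\{y\mid w^\top y\ge w^\top v\}$. Go to step 2.

The algorithm needs to know neither $N$ nor $\rho$.

**Theorem 8.** *Let (B), (M) and (E) hold, and let $\rho<\infty$. Then Algorithm 1 returns a feasible point whose value is within $\varepsilon$ of the optimum. It solves*
$$O\big(\rho^6q^8\lambda^4L\;N^\rho\ln^2(N+2)\big)$$
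*linear programs.*

*Proof.* An optimal vertex always lies in $Z\cap\mathcal O$, so the result is correct when $T=\emptyset$.

The set $T$ never grows. At most $N$ iterations find a new vertex. In any other iteration, $w^\top v=\min_{v'\in V}w^\top v'$, so the cut removes all separated points. By Theorem 7 with $n=N+2$, this multiplies $|T|$ by at most $1-1/F$. Since $|Z|\le2^L$, there are at most $FL+1$ such iterations. ∎

## 5 A matching lower bound

In this section an algorithm knows $f$, but sees $P[S]$ only through an oracle. It submits a convex function $\psi\colon\mathbb R^q\to\mathbb R$. It receives a minimizer $y$ of $\psi$ over $P[S]$ and a subgradient $w\in\partial\psi(y)$ such that $w^\top y'\ge w^\top y$ for all $y'\in P[S]$. It must work for every oracle that answers correctly.

This model covers Algorithm 1. It also covers the outcomes and cuts that the algorithms of [5] obtain from their two scalarizations.

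**Theorem 9.** *Let $\varphi_i=\varphi$ and $U_i=U$ for all $i$, where $\varphi$ is not affine and is as in (B) and (M). Let $K<\rho(\varphi,U)$. For all large $N$ there is $q=O(\log N)$ with the following property. Consider the instances whose upper image has at most $N$ vertices, each of encoding length $O(q)$. A randomized algorithm that, on each of them, finds with probability at least $1/2$ a point of $P[S]$ with value within $1$ of the optimum needs at least $N^K$ queries in the worst case.*

*Proof.* By Proposition 4, there is a $K'$-witness $(\alpha,\beta)$ with $K'>K$ and finitely many rational atoms. Let $3g=\mathbb E_\alpha\varphi-\mathbb E_\beta\varphi$. Put $n=N-1$ and $q=\lceil c_0\ln n\rceil$, where $c_0$ is a large constant.

Draw $n$ independent points from $\alpha^{\otimes q}$. By Hoeffding's inequality, with probability at least $3/4$ they all satisfy $f(v)\ge q(\mathbb E_\alpha\varphi-g)$. The $\varepsilon$-net theorem [3] states that, with probability at least $1/2$, they meet every closed half-space of measure at least $p=c_1q\ln n/n$, where $c_1$ is an absolute constant. Fix a set $V$ with both properties.

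Let $t$ have law $\beta^{\otimes q}$. With probability $1-o(1)$,
$$f(t)\le q(\mathbb E_\beta\varphi+g)<\min_Vf-1.\tag{8}$$
We claim that, uniformly in $w\in C^+$,
$$\Pr(w\text{ separates }t\text{ from }V)\le n^{-K'+o(1)}.\tag{9}$$

For $s\ge0$, put $\Lambda(s)=\sum_i\Lambda_\alpha(sw_i)$ and $\mathcal I(s)=s\Lambda'(s)-\Lambda(s)$. Tilt $\alpha^{\otimes q}$ by the density $e^{-sw^\top y-\Lambda(s)}$. Under the tilted law, $-sw^\top y$ has mean $s\Lambda'(s)$. Its variance is at most $q/\pi_0$, where $\pi_0$ is the smallest mass of an atom of $\alpha$. To see this, subtract from $sw_iy_i$ its minimum over the support and use $x^2e^{-x}\le1$ for $x\ge0$.

With $d=2\sqrt{q/\pi_0}$, Chebyshev's inequality gives
$$\alpha^{\otimes q}\{y\mid-sw^\top y\ge s\Lambda'(s)-d\}\ge\tfrac34e^{-\mathcal I(s)-d}.$$
Hence this half-space meets $V$ whenever $\mathcal I(s)\le\mathcal I_0:=\ln(1/p)-d-1$.

Suppose first that $\mathcal I(s)\le\mathcal I_0$ for all $s$. Letting $s\to\infty$ shows that $V$ contains a minimizer of $w^\top y$ over the support of $\alpha^{\otimes q}$. The same limit in (4) shows that $w^\top t$ is never smaller than this minimum. The probability in (9) is then zero.

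Otherwise $\mathcal I(s)=\mathcal I_0$ for some $s>0$. Markov's inequality and (4) bound the probability in (9) by
$$\Pr\big(-sw^\top t\ge s\Lambda'(s)-d\big)\le e^{K'\Lambda(s)-K'(s\Lambda'(s)-d)}=e^{-K'(\mathcal I_0-d)}.$$
As $d=O(\sqrt{\ln n})$, this proves (9).

Let $Y(V)=(\operatorname{conv}V+C)\cap D$. We use the instance with $P[S]=Y(V\cup\{t\})$. An inequality $w^\top y\ge b_0$ valid for $Y(V)$ remains valid for this instance unless one particular vector of $C^+$ separates $t$ from $V$. For $U=\mathbb R$ this vector is $w$. For $U=\mathbb R_+$ it is the positive part of $w$, because the remaining coordinates can be moved to their upper bounds.

Fix the random choices of the algorithm and run it for at most $k$ queries on $Y(V)$. Each answer remains correct for the larger instance if its certifying inequality remains valid, and the oracle then gives that answer. If (8) holds, a successful output lies outside $Y(V)$. It can be feasible only if one further inequality valid for $Y(V)$ becomes invalid.

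By (9), the probability of success is therefore at most $o(1)+(k+1)n^{-K'+o(1)}$. This tends to zero for $k\le N^K$. ∎

## 6 Evaluation of the exponent

We normalize the interval to $[0,1]$.

### 6.1 Exponent one

**Proposition 10.** *Let $\varphi'$ be locally Lipschitz on $(0,1)$. Suppose that $\psi\le-\varphi''\le M\psi$ almost everywhere, where $M\ge1$ and $\psi$ is a Laplace transform on $\mathbb R$. Then $\rho(\varphi,\mathbb R)\le M^2$. If $\psi$ is constant, then $\rho(\varphi,\mathbb R)\le M$.*

*Proof.* Write $-\varphi''=\theta\psi$ with a measurable $\theta\colon\mathbb R\to[1,M]$, and let $\nu$ represent $\psi$. Define $\varphi_u$ by $\varphi_u''(y)=-\theta(y)e^{-uy}$ and $\varphi_u(\frac12)=\varphi_u'(\frac12)=0$. By Tonelli's theorem, and monotone convergence at the endpoints, $\varphi$ is an affine function plus $\int\varphi_u\,\nu(du)$. By (5), affine functions play no role. It suffices to show that (4) implies $\mathbb E_\beta\varphi_u\ge\mathbb E_\alpha\varphi_u$.

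Let $u=0$ and $K\ge M$, and let $m$ be the common mean. By (5),
$$\varphi_0(m)-\mathbb E_\beta\varphi_0\le\tfrac M2\operatorname{Var}\beta\le\tfrac12\operatorname{Var}\alpha\le\varphi_0(m)-\mathbb E_\alpha\varphi_0.$$

Let $u>0$ and $K=M^2$. We use Pratt's comparison of certainty equivalents [14]. After adding a linear function, $\varphi_u'(y)=\int_y^\infty\theta(s)e^{-us}ds$. Then $a\le-\varphi_u''/\varphi_u'\le Ka$ with $a=u/M$. Thus $\varphi_u$ is an increasing concave function of $-e^{-ay}$ and an increasing convex function of $-e^{-Kay}$. Jensen's inequality and (4) give
$$\mathbb E_\alpha\varphi_u\le\varphi_u\Big(-\frac{\Lambda_\alpha(a)}a\Big)\le\varphi_u\Big(-\frac{\Lambda_\beta(Ka)}{Ka}\Big)\le\mathbb E_\beta\varphi_u.$$
The case $u<0$ follows by reflection. ∎

**Theorem 11.** *Let $\varphi$ be continuous and concave on $[0,1]$.*

*(a) $\rho(\varphi,\mathbb R)=1$ if and only if $-\varphi''$ agrees on $(0,1)$ with a Laplace transform on $\mathbb R$.*

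*(b) For nondecreasing $\varphi$, $\rho(\varphi,\mathbb R_+)=1$ if and only if $\varphi'$ agrees on $(0,1)$ with a Laplace transform on $\mathbb R_+$.*

*Proof.* Sufficiency in (a) is Proposition 10 with $M=1$. In (b) we have $\varphi(y)=\varphi(0)+\int u^{-1}(1-e^{-uy})\,\nu(du)$, where the integrand is $y$ for $u=0$. Under (4) with $K=1$, each integrand has at least as large an expectation under $\beta$ as under $\alpha$. So there is no $1$-witness.

For necessity, consider the closed convex cone in $C[0,1]$ generated by $\pm1$ and the functions $-e^{-uy}$, $u\in U$. If $\varphi$ lies outside it, the Hahn–Banach theorem gives a separating signed measure of total mass zero. After scaling, this is $\beta-\alpha$ for a $1$-witness $(\alpha,\beta)$. Then $\rho>1$ by Proposition 4.

Hence $\rho=1$ implies that $\varphi$ is a uniform limit of finite conic combinations $\varphi_k$ of these generators. Put $g_k=-\varphi_k''$ in case (a) and $g_k=\varphi_k'$ in case (b). Each $g_k$ is the Laplace transform of a measure $\nu_k$ on $U$, and so it is convex. Thus $g_k(y)$ is at most its symmetric local averages. These include a difference quotient of $\varphi_k$, so the sequence $g_k(y)$ is bounded for each $y\in(0,1)$.

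A subsequence of $(\nu_k)$ therefore converges vaguely to a measure $\nu$ on $U$. The bounds at points on either side of $y$ make the tails of the integrals at $y$ uniformly small. So $g_k$ converges, locally boundedly, to the Laplace transform of $\nu$. This limit is $-\varphi''$ in case (a) and $\varphi'$ in case (b). ∎

### 6.2 Finite exponents

Put $h=-\varphi$ and, where the derivatives exist, $\kappa=h''$ and $B(y,x)=h(y)-h(x)-h'(x)(y-x)$.

**Proposition 12.** *Let $K=\rho(\varphi,\mathbb R)<\infty$. Then $h'$ exists and is locally Lipschitz on $(0,1)$. Moreover, if $\kappa(x)$ exists, $x+r\le1$, $0<c\le1$ and $0<d\le cr/(2K)$, then*
$$B(x+d,x)\le\tfrac12e^cK\kappa(x)d^2+2e^{-cr/(2Kd)}B(x+r,x).\tag{10}$$

*Proof.* For the first claim, let $r=\min\{x,1-x\}$ and $Kd\le r$. Let $\beta$ be uniform on $x\pm d$. Let $\alpha$ put mass $(Kd/r)^2/2$ at each of $x\pm r$, and the rest at $x$. Comparing power series gives
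$$\cosh(Kud)\le1+(Kd/r)^2(\cosh(ur)-1),$$
which implies (4). As there is no $K$-witness, $J(x-d,x+d)\le(Kd/r)^2J(x-r,x+r)$. The second difference quotients of the convex function $h$ are thus locally bounded, and the claim follows.

For (10), put $E(z)=e^z-1-z$ and $\chi=2e^{-cr/(2Kd)}$. For all real $s$,
$$E(Ksd)/K\le\tfrac12e^cKs^2d^2+\chi E(sr).\tag{11}$$
If $Ksd\le c$, the first term suffices. Otherwise $sr\ge2$, and $E(Ksd)\le e^{sr/2}\le2e^{-sr/2}E(sr)\le\chi E(sr)$.

Fix a small $\tau>0$, and then $\eta>0$ so small that the following measures exist. The measure $\beta$ has mass $\eta$ at $x+d$, mass $\eta d/\tau$ at $x-\tau$, and the rest at $x$. The measure $\alpha$ has:

- mass $\eta\chi$ at $x+r$ and mass $\eta\chi r/(K\tau)$ at $x-K\tau$;
- a further mass $\eta\big(e^cKd^2/(K\tau)^2+2d/(K\tau)\big)$, divided equally between $x\pm K\tau$;
- the rest at $x$.

Both have mean $x$. From (11), $z^2/2\le\cosh z-1$ and $E(-z)\le2(\cosh z-1)$, we get
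$$\big(\mathbb E_\beta e^{Ks(y-x)}-1\big)/K\le\mathbb E_\alpha e^{s(y-x)}-1.$$
Since $(1+z)^{1/K}\le1+z/K$, this implies (4). Hence $\eta B(x+d,x)\le\mathbb E_\beta B(\cdot,x)\le\mathbb E_\alpha B(\cdot,x)$. Dividing by $\eta$ and letting $\tau\to0$ gives (10). ∎

**Theorem 13.** *Let $\varphi$ be continuous, concave and not affine on $[0,1]$. If $\rho(\varphi,\mathbb R)<\infty$, then $\varphi'$ is locally Lipschitz on $(0,1)$ and $-\varphi''$ is bounded below, almost everywhere, by a positive constant. The converse holds if $\varphi$ is semialgebraic or if $\varphi'$ is Lipschitz on $[0,1]$.*

*Proof.* Let $K=\rho(\varphi,\mathbb R)<\infty$. By Proposition 12, only the lower bound on $\kappa$ remains. Suppose that $\kappa(x_0)$ can be made arbitrarily small. Fix $b\in(0,1)$ and $r=(1-b)/2$. For $x_0<b$, put $Q=1+h'(b+r)-h'(x_0)$. Then $B(x+r,x)\le Q$ for all $x\in[x_0,b]$.

Suppose that $\kappa(x)\le Qe^{-k}$ at such a point, where $k$ is large in terms of $r$ and $K$. Apply (10) with $c=1$ and $d=r/(4Kk)$. Since $2e^{-2k}\le e^{-k}d^2$,
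$$\frac d2\int_x^{x+d/2}\kappa\le B(x+d,x)\le3KQe^{-k}d^2.$$
Hence some $x'\in[x+d/4,x+d/2]$ satisfies
$$\kappa(x')\le24KQe^{-k},\qquad h'(x')-h'(x)\le24KQe^{-k}(x'-x).$$

We iterate this step, starting at $x_0$. Each step advances by at least $r/(16Kk)$ and lowers $k$ by $\ln(24K)$. The harmonic series diverges. So for any large $k_1$, if $\kappa(x_0)$ is small enough, we pass $b$ before $k$ falls below $k_1$. Then
$$h'(b)-h'(x_0)\le24Ke^{-k_1}Q.$$
The number $Q$ exceeds the left side by a constant that depends only on $b$. Thus the positive part of $h'(b)-h'(x_0)$ tends to zero with $\kappa(x_0)$. By reflection, so does the positive part of $h'(x_0)-h'(a)$ for any $a\in(0,1)$. Therefore $h'(b)\le h'(a)$ for all $a,b$, and $\varphi$ is affine, a contradiction.

For the converse we use Proposition 10. If $\varphi'$ is Lipschitz, take $\psi$ constant. If $\varphi$ is semialgebraic, then at each endpoint $\kappa$ is asymptotic to a multiple of a power of the distance to that endpoint. As $\kappa$ is bounded below, it is comparable to $y^{-\gamma_0}+(1-y)^{-\gamma_1}$ for some $\gamma_0,\gamma_1\ge0$. This function is a Laplace transform on $\mathbb R$. ∎

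Strong concavity allows us to remove the accuracy from the bound in Theorem 8.

**Corollary 14.** *Let (B), (M) and (E) hold, with $\varphi_i=\varphi$ and $U_i=U$ for all $i$. Suppose that $\rho=\rho(\varphi,U)<\infty$. For sufficiently small $\varepsilon$, Algorithm 1 returns an optimal solution after $O(q^8L^5N^\rho\ln^2(N+2))$ linear programs. The implied constant depends only on $\varphi$ and $U$.*

*Proof.* Take $\varepsilon$ smaller than every nonzero difference of values of $f$ on $Z$. If $\varphi$ is affine, apply Theorem 8 with $R=\varepsilon$.

Otherwise Theorem 13 gives $\omega(I)\ge c|I|^2$ for some $c>0$. In the proof of Theorem 7, take $\lambda=O(L)$ with $R2^{-\lambda}<c\,16^{-L}$. The final box then contains only one point $t$ of $T\subseteq Z$. Since $f(t)<\min_Vf$, this point lies outside $\operatorname{conv}V+C$, so some $w\in C^+$ separates it from $V$. This replaces the only use of $\varepsilon$ in that proof. ∎

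### 6.3 Total work under bounded curvature

Step 3 of Algorithm 1 ranges over an exponentially large set. For bounded curvature it can be replaced by Gaussian probes, as in [2], here centered at the gradients of known vertices. Separability is not needed.

**Proposition 15.** *Let $C=\{0\}$, let $P[S]\subseteq[0,1]^q$ be a rational polytope, and let (E) hold. Suppose that $f(y)+\|y\|^2/2$ is concave and $\nabla f$ is $M$-Lipschitz on $[0,1]^q$. Then an optimal solution can be found with probability at least $2/3$ in $(2N)^{O(M^2)}L$ trials. Each trial needs one gradient, one Gaussian vector and one linear program, in real arithmetic.*

*Proof.* Let $V$ be the set of known vertices and $n=|V|\ge1$. Suppose that an optimal vertex $t$ is missing. Let $v_0\in V$ be nearest to $t$, at distance $r$. Strong concavity gives $\nabla f(t)^\top(v-t)\ge\|v-t\|^2/2$ for all $v\in V$.

Choose a power of two $s$ with $8\ln(2n)\le r^2/s^2\le32\ln(2n)$. By a union bound, a vector with law $\mathcal N(\nabla f(t),s^2\mathrm{Id})$ separates $t$ from $V$ with probability at least $1/2$. Moving the mean to $\nabla f(v_0)$ shifts it by at most $Mr$. By the Cauchy–Schwarz inequality, the probability is then at least
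$$\tfrac14e^{-M^2r^2/s^2}\ge\tfrac14(2n)^{-32M^2}.$$

A trial guesses $v_0$ and one of the $O(L)$ possible values of $s$, draws $w$, and solves $(\mathrm P_1(w))$. The optimal outcome is almost surely a vertex. It is new with probability at least $\pi_n=c(2n)^{-32M^2-1}/L$, for an absolute constant $c>0$. Stop after $\lceil\ln(10n^2)/\pi_n\rceil$ consecutive failures. The probability of stopping too early is at most $\sum_n1/(10n^2)<1/3$. ∎

## 7 Examples

The following table results from Proposition 10 and Theorems 11 and 13. For the cubic, note that Laplace transforms are log-convex, whereas $2+6y$ is not.

| $\varphi(y)$ | Interval | $U$ | Exponent |
|---|---|---|---|
| $-y^2$ | any compact interval | $\mathbb R$ | $1$ |
| $\ln y$ | compact in $(0,\infty)$ | $\mathbb R$ or $\mathbb R_+$ | $1$ |
| $y^p$, $0<p<1$ | $[0,1]$ | $\mathbb R$ or $\mathbb R_+$ | $1$ |
| $-y\ln y$ | $[0,1]$ | $\mathbb R$ | $1$ |
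| $-y^p$, $1\le p\le2$ | $[0,1]$ | $\mathbb R$ | $1$ |
| $-y^2-y^3$ | $[0,1]$ | $\mathbb R$ | in $(1,4]$ |
| $-y^p$, $p>2$ | $[0,1]$ | $\mathbb R$ | $\infty$ |
| $-\lvert y\rvert^p$, $p\ge1$, $p\ne2$ | $[-1,1]$ | $\mathbb R$ | $\infty$ |
| $\min\{y,1/2\}$ | $[0,1]$ | $\mathbb R$ or $\mathbb R_+$ | $\infty$ |

**Example 16** (Every exponent occurs). Let $\varphi$ be continuously differentiable, with $-\varphi''=1$ on $(0,\frac12)$ and $-\varphi''=M\ge1$ on $(\frac12,1)$. Proposition 10 gives $\rho(\varphi,\mathbb R)\le M$. In (10), take $r=\frac12$ and let $x\uparrow\frac12$. Then divide by $d^2$, and let $d\to0$ and finally $c\to0$. This gives the reverse inequality, so $\rho(\varphi,\mathbb R)=M$.

**Example 17** (The effect of the cone). It is observed in [5] that enlarging the ordering cone usually saves iterations. A larger cone can only lower $N$, but it can raise the exponent. The nondecreasing function $\varphi(y)=1-(1-y)^2$ on $[0,1]$ has $\rho(\varphi,\mathbb R)=1$ and $\rho(\varphi,\mathbb R_+)=\infty$.

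To see the latter, fix $K\ge1$ and a small $d>0$, and put $x=1-y$. Under $\beta$, let $x=d$ with probability $d$, and $x=0$ otherwise. Under $\alpha$, let $x=1$ with probability $d^4$, and $x=2d^2$ otherwise. Then
$$(\mathbb E_\beta e^{Kux})^{1/K}\le\begin{cases}1+2ud^2&\text{if }0\le Kud\le1,\\ e^{ud}\le d^4e^u&\text{if }Kud>1.\end{cases}$$
Both bounds are at most $\mathbb E_\alpha e^{ux}$. Moreover $\mathbb E_\beta x^2=d^3>5d^4\ge\mathbb E_\alpha x^2$, so this is a $K$-witness.

For this objective, the number of linear programs needed is nearly linear in the number of vertices of $P[S]$. In the model of Section 5, it is not bounded by any polynomial in $q$, $L$ and the number of nondominated vertices.

## 8 Conclusion

The methods of Ciripoi, Löhne and Weißing [5] rely on a small rank. For sums of a fixed non-affine concave function, we have shown that the rank affects the worst-case number of linear programs only through a polynomial factor whenever $\rho(\varphi,U)$ is finite. The optimal exponent of $N$ is $\rho(\varphi,U)$, and one selection rule attains it for all such functions.

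The results have three limitations. The lower bound concerns algorithms that work through subproblems in the outcome space, not algorithms that inspect $A$, $b$ and $P$. We have not shown that the exponent $\rho$ can also be attained in total running time. Finally, our explicit criterion for a finite exponent is complete only for the cone $\{0\}$ and for functions that are semialgebraic or have a Lipschitz derivative.
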